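# Every Direction of Every Teacher: Subspace Learning on Loss Plateaus under Plain SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer networks on Gaussian inputs, trained from Gaussian initialization by stochastic gradient descent with one fixed step on all parameters. The teacher depends on an unknown $r$-dimensional subspace.

Our first theorem places no structural condition on the link. With small weight decay, the hidden weights come to span the whole teacher subspace, and nothing else up to accuracy $\epsilon$, while the loss stays in a prescribed narrow band. Width, samples and time are polynomial in $d$ and $1/\epsilon$.

Our second theorem concerns the initial plateau. Suppose the teacher's lowest Hermite form has degree $k$ and a Hessian determinant that is not identically zero. Then a steep $\tanh$ network of dimension-free width recovers every direction while its loss is still near one, and its bounded-refit error falls from nearly one to nearly zero. The same run goes on to reach any prescribed loss, using $O(d^k)$ samples in total.

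A conservation law shows that the initial plateau of gradient flow can fail to deliver either conclusion.

> *"Nature loves to hide."* — Heraclitus, fragment 123

## 1 Introduction

Kumar (2026) asked whether ordinary training can find all directions of a target subspace, and features that predict well, before the loss registers progress. That paper proves this for ReLU networks and teachers close to additive mixtures of damped cubics. It uses exact population gradients and an initialization that may be exponentially small. Its main theorem gives a refit gain of $0.399$ and a small later decrease in loss. General links, large interactions, finite samples and smooth ungated students are left open.

These questions are part of a larger one. Guarantees for broad classes of multi-index teachers usually train the layers separately, reset parameters, or replace the network by a nonparametric model. We ask what can be proved when every parameter follows the same stochastic gradient rule from start to finish.

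**Informal Theorem 4.1 (every teacher).** *For any multi-index teacher with finite moments, single-sample SGD with small weight decay on a two-layer $\tanh$, SiLU or GELU network recovers every teacher direction in polynomial time. The weights pass from isotropic to fully aligned during a loss plateau.*

The plateau in this theorem follows an early kernel-like fit. To learn during the *initial* plateau, as in Kumar (2026), we add a condition on the lowest Hermite component alone.

**Informal Theorem 5.1 (initial plateau and vanishing loss).** *If that component has degree $k$ and is nondegenerate, fixed-step SGD on a steep sigmoid network of constant width learns the subspace, and features that fit the whole teacher, while the loss is near one. The trained loss then becomes arbitrarily small. The run uses $O(d^k)$ samples and no weight decay.*

The condition holds for every centered single-index teacher, for Gaussian parities, and for additive cubics with any nonzero weights and any higher-order interactions. Proposition 5.2 explains why the two theorems use, respectively, a later plateau and a large effective step.

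## 2 Related work

**Multi-index learning by gradient methods.** One large first-layer step followed by a separate readout fit was analyzed by Damian et al. (2022), Ba et al. (2022) and Dandi et al. (2024). The last of these identifies the batch size $d^k$ for information exponent $k$. Zhang et al. (2025) obtain nearly linear sample size for generic teachers by layer-wise training. Abbe et al. (2023) conjecture that the *leap* of the teacher governs ordinary SGD, and prove a case with layer-wise projected updates. Bietti et al. (2025) treat general links with an infinitely fast nonparametric fit.

Analyses of unmodified training cover particular targets, such as XOR (Glasgow, 2024), or weak recovery (Montanari and Wang, 2026). Theorem 5.1 borrows the large first step from this literature. What it adds is that saturation ends that stage automatically, and that the same step supplies the biases a readout needs.

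**Weight decay and irrelevant directions.** Mousavi-Hosseini et al. (2023) show that large weight decay drives hidden weights into the teacher subspace. Tsikouras et al. (2025) use trainable biases to obtain this at second-order stationary points under arbitrarily small decay. Their curvature argument is the starting point of our Lemma A.2. Both results give containment, which the zero matrix also satisfies. Theorem 4.1 proves that no teacher direction is lost.

Our saddle analysis adapts ideas of Pemantle (1990), Daneshmand et al. (2018) and Jin et al. (2021). The regret argument for the heads follows Daniely and Malach (2020). An early kernel phase followed by a slow weight-decay phase also appears in the grokking analysis of Lyu et al. (2024).

**Gradient outer products.** Zhu et al. (2026) recover the subspace of a polynomial teacher on the hypercube from the gradient outer product of a kernel predictor. Alignment of that matrix therefore need not mean that features have moved. Both of our theorems also control the hidden weights.

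## 3 Stochastic training and representation diagnostics

Let $x\sim N(0,I_d)$, let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and put $z=U^Tx$ and $P_\perp=I-UU^T$. The teacher is $y=g(z)$ with $\mathbb Ey^2=1$. The link $g$ is fixed as $d$ grows, and is not a function of fewer than $r$ linear forms. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ for Gaussian $L^2$ norms, and $h_j=\mathrm{He}_j/\sqrt{j!}$.

**Teacher quantities.** The smallest price of ignoring one relevant direction is

$$\Delta=\min_{e\in\operatorname{span}U,\ |e|=1}\mathbb E\operatorname{Var}\big(y\mid x-(e\cdot x)e\big).$$

Each term is positive by minimality of $r$. Rotations act continuously on $L^2$, so compactness gives $\Delta>0$.

Let $Y_j$ be the degree-$j$ Taylor form of $u\mapsto\mathbb E g(z+u)$. It encodes the $j$th Hermite component of $g$. For a centered teacher, the first nonzero form $Y_k$ is its *leading form*.

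**Optimization.** A network $f$ has parameters $\theta=(a,W,b)$, where $W$ has rows $w_1,\dots,w_m$. Its loss is $L=\mathbb E(y-f)^2$. Training is

$$\theta_{n+1}=\theta_n-\eta G_n,$$

where $G_n$ is the gradient of the objective on fresh samples. No noise is added and no parameter is frozen, projected or reset.

**Diagnostics.** We follow Kumar (2026). Let $P$ project onto the top $r$ eigenvectors of the average gradient outer product (AGOP) $\mathsf G=\mathbb E[\nabla f\nabla f^T]$. Define

$$A_{\min}=\lambda_{\min}(U^TPU),\qquad A_{\rm sub}=\frac{|WU|^2}{|W|^2},\qquad 
\mathcal R_B=\inf_{\|v\|_1\le B}\Big\|y-\sum_jv_j\sigma_j\Big\|_2^2,$$

where $\sigma_j$ is the output of hidden unit $j$. Every claim about $A_{\min}$ includes a positive spectral gap at rank $r$. The refit $\mathcal R_B$ plays no part in training.

## 4 Subspace acquisition for every teacher

Let $\sigma$ be smooth and not a polynomial, with bounded derivatives of every positive order. Examples are $\tanh$, softplus, SiLU and GELU. We use

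$$f(x)=\sum_{j=1}^ma_j\sigma(w_j\cdot x+b_j),\qquad 
F=L+\frac\lambda2\big(|a|^2+|W|^2\big)+\frac{\lambda_b}2|b|^2. \tag{1}$$

Initialize independently with $w_j\sim N(0,I_d/d)$, $b_j\sim N(0,1)$ and $a_j\sim N(0,m^{-2})$. Run SGD on $F$ with one sample per step.

**Parameter scope.** Fix a plateau tolerance $0<\epsilon_L\le\Delta/4$. Let $K\ge1$ be a degree for which some polynomial $g_K$ satisfies $\|g-g_K\|_2^2\le\epsilon_L/100$. This degree does not depend on $d$ or on the recovery accuracy $\epsilon$. No hyperparameter depends on $U$.

**Theorem 4.1 (All directions of every teacher).** *Suppose $y$ has finite moments of all orders. There are an absolute constant $c_0$ and a constant $C=C(g,\sigma,\epsilon_L,K)$ with the following property. For $d\ge C$ and $\epsilon,\delta\in(0,1/2)$, one can choose*

$$m,\ N,\ \eta^{-1},\ \lambda^{-1},\ \lambda_b^{-1}\ \le\ C\big(d^K/(\epsilon\delta)\big)^{c_0}$$

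*so that, with probability at least $1-\delta$, some time $N_1\le N/2$ satisfies:*

1. **Loss plateau.** *$0\le L_n\le\epsilon_L$ for all $N_1\le n\le N$.*
2. **Unaligned weights at its start.** *$A_{{\rm sub},N_1}\le2r/d$.*
3. **Subspace recovery.** *For all but a fraction $\delta$ of the times $N_1\le n<N$, the least singular value $s_r(W_nU)$ is positive and*

$$|W_nP_\perp|\le\epsilon\,s_r(W_nU),\qquad A_{\min,n}\ge1-\epsilon^2.$$

Thus $W_n$ has exactly $r$ non-negligible singular values, and their right singular space approximates $\operatorname{span}U$. If $g$ has a square-integrable gradient, the Gaussian Poincaré inequality gives at the same times

$$\inf_\phi\|y-\phi(P_nx)\|_2^2\le\mathbb E|(I-P_n)\nabla y|^2\le\epsilon^2\,\mathbb E|\nabla g|^2.$$

The learned projection therefore supports prediction of all Hermite degrees, including those above $K$.

**Proof outline.** Appendices A and B give the proof.

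*1. An early fit.* The heads bring $F$ below $\Delta/8$ before the hidden weights move appreciably.

*2. No direction can be dropped afterwards.* The objective does not rise above $\Delta/4$. A predictor this good has gradient energy at least $\Delta/4$ in every teacher direction.

*3. Every other direction is dropped.* A near-stationary point with weight outside the subspace has negative curvature in the biases. Gaussian integration by parts shows that sampling noise has a component along the unstable directions. SGD thus spends few steps near such points.

## 5 Complete features during the initial plateau

Now let $\mathbb Ey=0$, assuming only $y\in L^2$. We call the leading form $Y_k$ *nondegenerate* if $r=1$ or $\det\nabla^2Y_k\not\equiv0$.

Take $\sigma(t)=\tanh(t+t_0)$ and $c_j=\mathbb E\sigma^{(j)}(Z)$ for $Z\sim N(0,1)$. We require $c_kc_{k+1}\ne0$. Each $c_j$ is a nonzero analytic function of $t_0$, so this excludes only countably many shifts. The network is

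$$f(x)=\sum_{j=1}^ma_j\,\sigma\!\left(\frac{w_j\cdot x+d^{1/4}b_j}{s}\right), \tag{2}$$

and every parameter starts independently as $N(0,s^2/d)$. Thus $s$ sets both the initialization scale and the steepness. Run SGD on $L$ with batches of size $n_b$.

**Theorem 5.1 (Hidden progress followed by vanishing loss).** *Suppose $Y_k$ is nondegenerate, and fix $0<\epsilon<\Delta$ and $\delta\in(0,1)$. There are a width $m$ and a budget $B$, independent of $d$, with the following property. For every $0<\eta\le\epsilon/(16m)$ there are constants $N>\epsilon/(8m\eta)$ and $C$ such that, if*

$$d\ge C,\qquad n_b\ge Cd^k,\qquad 0<s\le n_b^{-5},$$

*then with probability at least $1-\delta$:*

1. **Loss plateau.** *$|L_n-1|\le\epsilon$ for $n\le\epsilon/(8m\eta)$, a window that includes $n=2$.*
2. **Subspace recovery.** *$A_{\min,n}\ge1-\epsilon$ at $n=2$ and at $n=N$. Also $|U^Tw_{j,n}|^2\ge(1-\epsilon)|w_{j,n}|^2$ for every $j$ and all $1\le n\le N$.*
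3. **Refit improvement.** *$\mathcal R_B(0)\ge1-\epsilon$, and $\mathcal R_B(n)\le\epsilon$ for $1\le n\le N$.*
4. **Later loss decrease.** *$L_N\le\epsilon$.*

The exponent in the sample size $Nn_b=O(d^k)$ does not depend on $\epsilon$. Rotation-invariant kernels, by comparison, learn only polynomials of bounded degree from polynomially many samples (Ghorbani et al., 2021).

**Teachers with an affine part.** One may first subtract an empirical affine fit from the labels, as Damian et al. (2022) do. The theorem then applies to the normalized nonlinear part (end of Appendix C). This covers every teacher with invertible $Y_2$-Hessian. It includes the interaction $\mathrm{SiLU}(z_1)z_2$, which Kumar (2026) studies numerically.

**Proof outline.** The first update turns a neuron with initial overlap $\zeta/\sqrt d$ into a sharp threshold across the hyperplane

$$c_k\nabla Y_k(\zeta)\cdot z+c_{k+1}Y_k(\zeta)=0 .$$

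The direction of $\zeta$ selects the normal, and its length selects the offset. Nondegeneracy makes these thresholds complete in $L^2$. Later samples miss their thin transition regions, so the hidden gradients become negligible and the heads solve a convex problem. Appendix C gives the details.

### 5.1 An obstruction for small steps

While the network output is negligible, gradient flow moves each neuron independently:

$$\dot w=a(t)\,\nabla_w\mathbb E\big[y\,\sigma(w\cdot x+b(t))\big]. \tag{3}$$

We allow arbitrary continuous $a(t)$ and $b(t)$, so $a$ absorbs any learning rate or gain.

**Proposition 5.2.** *Let $\sigma$ and all its derivatives be bounded. Fix $K\ge3$ and $\iota\in\{0,1\}$, and let*

$$y=\tfrac12\big(h_2(z_1)-h_2(z_2)\big)+\tfrac1{\sqrt2}\,h_K(z_1)h_K(z_2)\,z_3^{\iota}.$$

*Start polynomially many neurons from isotropic Gaussian weights and evolve them by (3). With probability tending to one, and as long as $\int|a_j|\,dt\le d^{(K-2)/2}$ for all $j$, we have $\mathcal R_B\ge\frac12-o(1)$ for $B=d^{K/2}$. If $\iota=1$, every normalized weight also has overlap $o(1)$ with the third teacher direction.*

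Both teachers have leap two, and $K$ is arbitrary. For $\iota=0$, Theorem 5.1 learns the teacher from $O(d^2)$ samples. For $\iota=1$, Theorem 4.1 recovers all three directions, with an exponent that depends on $K$.

## 6 Discussion

**Two different plateaus.** The plateau of Theorem 4.1 has low loss, and its distinctive feature is that the weights align during it. The plateau of Theorem 5.1 has loss near one. Proposition 5.2 shows that, in the zero-output limit of gradient flow, a small leap guarantees neither useful features nor weights that reach every direction.

**The steep regime.** Theorem 5.1 uses one update rule, but its scaling produces a two-stage trajectory. It says nothing about ReLU students or moderate gains. Its constants come from a density argument and are not explicit in $\epsilon$.

**Limits and next questions.** We do not prove that the trained loss vanishes for *every* teacher with an exponent of $d$ independent of the target loss. Theorem 4.1 gives such an exponent for subspace recovery only, and that exponent can be much larger than the leap. Theorem 5.1 gives one for the loss, but excludes teachers whose directions first appear in different nonlinear degrees.

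## 7 Conclusion

Plain SGD with weight decay on a two-layer network identifies the whole subspace of any fixed multi-index teacher with finite moments in polynomial time. When the leading Hermite form is nondegenerate, a fixed-step run can acquire all the features it needs before its loss moves, and then use them.

## Appendix A. Removal of the outside weights

### A.1 Escape from a saddle with degenerate noise

**Lemma A.1.** *Let $0<\gamma\le\mu\le1\le\Lambda$. Let $H$ be symmetric with $\|H\|\le\Lambda$ and no eigenvalue in $(-\mu-\gamma,-\mu+\gamma)$, and let $\Pi$ project onto its eigenvalues below $-\mu$. Suppose $D_0=0$ and, before a stopping time $\tau$,*

$$|D_t|\le1,\qquad D_{t+1}=(I-\eta H)D_t+\eta e_t+\eta\xi_t .$$

*Here $e_t$ is determined by the past and $|e_t|\le\nu|D_t|$. Conditionally on the past, $\mathbb E\xi_t=0$, $\mathbb E|\xi_t|^4\le\Lambda^4$ and $\mathbb E|\Pi\xi_t|^2\ge c>0$. Put*

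$$\kappa=\frac c{2\Lambda^2},\qquad M=\frac{72\Lambda^2}{\kappa\gamma},\qquad p=\frac c{32M},\qquad T=\Big\lceil\frac{2\log(1/\eta)}{p\eta}\Big\rceil .$$

*If $\nu\le\kappa\gamma/10$ and $\eta\le p/(4M)$, then $\Pr(\tau\le T)\ge p/2$.*

*Proof.* Define $Q_\pm(D)=|\Pi D|^2\pm\kappa|(I-\Pi)D|^2$. The spectral gap gives

$$Q_-\big((I-\eta H)D\big)\ge(1+2\eta\mu)Q_-(D)+(2\eta\gamma-\eta^2)Q_+(D).$$

Adding $\eta e_t$ changes $Q_-$ by at most $5\eta\nu|D|^2\le\eta\gamma Q_+/2$. The noise adds at least $\eta^2(c-\kappa\Lambda^2)=c\eta^2/2$ in expectation.

Put $q=4M\eta\le1$, so that $pq=c\eta/8$. Let $J$ be the increment of $Q_-$. Whenever $Q_-\ge-pq$,

$$\mathbb EJ\ge\mathfrak m:=\eta\gamma Q_++c\eta^2/4\ \ge\ 2p\eta\,(Q_-+q).$$

The increment of $D$ has conditional $L^4$ norm at most $3\eta\Lambda$. Hence

$$\mathbb EJ^2\le72\eta^2\Lambda^2Q_+/\kappa+162\eta^4\Lambda^4\le M\eta\,\mathfrak m .$$

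Let $S=Q_-+q$ and $\Phi(S)=1/\max\{S,(1-p)q\}$. For $S\ge(1-p)q\ge q/2$ and every $J$,

$$\Phi(S+J)\le\frac1S-\frac J{S^2}+\frac{2J^2}{S^2q}.$$

When $S+J\ge(1-p)q$, this follows from the identity $\frac1{S+J}=\frac1S-\frac J{S^2}+\frac{J^2}{S^2(S+J)}$. For smaller $J$ the left side is constant, while the right side grows as $J$ decreases. Taking expectations,

$$\mathbb E\Phi(S+J)\le\frac1S-\frac{\mathfrak m}{2S^2}\le(1-p\eta)\Phi(S).$$

Let $\tau'$ be the first time that $Q_-<-pq$. Then $(1-p\eta)^{-t}\Phi(S_t)$, stopped at $\tau\wedge\tau'$, is a positive supermartingale starting at $1/q$. It follows that

$$\Pr(\tau'\le\tau\wedge T)\le1-p,\qquad \Pr(\tau\wedge\tau'>T)\le(1-p\eta)^T\,\frac2q\le\eta\le\frac p2 .$$

Outside these two events, $\tau\le T$. ∎

### A.2 Most iterates are close to the subspace

Fix $\bar F\ge1$ and $\epsilon_1,\delta,\lambda\in(0,1)$, and set $\lambda_b=(\epsilon_1\lambda)^2/(10^5\bar F)$. In this subsection, *polynomial* means at most $C(md\bar F/(\lambda_b\delta))^{c}$, with $c$ absolute and $C=C(g,\sigma)$.

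**Lemma A.2.** *There is a polynomial $\Gamma$ with the following property. Start SGD on (1) at any point with $F(\theta_0)\le\bar F$. Suppose $\eta\le1/\Gamma$, $\eta N\ge\Gamma\log^2(1/\eta)$ and $\eta^2N\le1/\Gamma$. Then, with probability at least $1-\delta$, we have $F(\theta_n)\le F(\theta_0)+\epsilon_1$ for all $n\le N$, and $\|W_nP_\perp\|\le\epsilon_1$ for all but a fraction $\delta$ of the times $n<N$.*

*Proof.* On $\mathcal K=\{F\le\bar F+1\}$, the norm $|\theta|$ is polynomial and $\lambda_b|b|\le\alpha:=\epsilon_1\lambda/100$. The sample objective and its first three derivatives are bounded by a fixed polynomial in $m,|\theta|,|x|,|y|$. So there is a polynomial $\Lambda\ge1$ such that, within distance one of $\mathcal K$:

- the first three derivatives of $F$ have norm at most $\Lambda$;
- $G-\nabla F$ has $L^4$ norm at most $\Lambda/2$;
- $\theta\mapsto\mathbb E[(e\cdot x)G]$ is $\Lambda$-Lipschitz for every unit $e$;
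- $\mathbb E|F(\theta-\eta G)-F(\theta)+\eta\nabla F\cdot G|\le\Lambda\eta^2$.

*Descent.* Let $\tau$ be the first time that $F>F(\theta_0)+\epsilon_1$. Sum the Taylor expansion up to $\tau\wedge2N$. Its martingale part has variance at most $2N\eta^2\Lambda^4$, and its remainders have total expected size at most $2N\eta^2\Lambda$. For $\Gamma$ large, the inequalities of Kolmogorov and Markov give

$$\Pr(\tau\le2N)\le\frac\delta2,\qquad 
\mathbb E\sum_{n<\tau\wedge2N}\eta|\nabla F(\theta_n)|^2\le2\bar F. \tag{4}$$

*Curvature.* Call $\theta\in\mathcal K$ a *saddle* if $|\nabla F|\le\alpha$ and $\|WP_\perp\|>\epsilon_1$. At a saddle choose a unit $e\perp\operatorname{span}U$ such that $u=We$ has $|u|>\epsilon_1$. Let $v$ be the parameter direction that changes $b$ by $u$, and let $H=\nabla^2F(\theta)$.

The label does not depend on $e\cdot x$. Thus the sample loss $\ell$ satisfies $\partial_e\ell=(We)\cdot\nabla_b\ell$, where $\partial_e$ acts on $x$. Gaussian integration by parts gives

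$$(\nabla_WF)e=(\nabla_b^2L+\lambda I)u,\qquad 
\mathbb E[(e\cdot x)G]=\nabla_\theta\big[(We)\cdot\nabla_bL\big]=Hv-\lambda_bv+(\nabla_bL)e^T,$$

with the last term in the $W$ block. The first identity yields

$$v^THv\le\alpha|u|-(\lambda-\lambda_b)|u|^2\le-0.98\lambda|u|^2.$$

The matrix $H$ has $m(d+2)$ eigenvalues. By pigeonhole, some $\mu\in[\lambda/4,\lambda/2]$ has the gap required in Lemma A.1, with $\gamma=\lambda/(8m(d+2)+8)$. The eigenvalues above $-\mu$ contribute at least $-\lambda|u|^2/2$ to $v^THv$. Hence $|\Pi Hv|\ge0.48\lambda|u|$.

*Noise.* Since $|\nabla_bL|\le2\alpha$, the second identity gives $|\Pi\,\mathbb E[(e\cdot x)G]|\ge0.45\epsilon_1\lambda$. The lower bound $0.4\epsilon_1\lambda$ persists in a ball of radius $\varrho\le\epsilon_1\lambda/(20\Lambda)$ around the saddle. By Cauchy–Schwarz, throughout that ball,

$$\mathbb E|\Pi(G-\nabla F)|^2\ge c:=(0.4\epsilon_1\lambda)^2 .$$

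Run two independent copies of SGD from the saddle until either leaves the ball. Their difference satisfies Lemma A.1 with $\nu=\Lambda\varrho$, once $1/\varrho$ and $\Gamma$ are large enough polynomials. So a single run leaves the ball within $T$ steps with probability at least $p/4$. Here $1/p$ is polynomial, and $T\le N$ for $\Gamma$ large.

*Counting.* Suppose $n<\tau$ and $\theta_n$ is a saddle. The accumulated noise over the next $T$ steps, stopped at $\tau$, exceeds $\varrho/2$ at some step with conditional probability at most $\eta^2T\Lambda^2/\varrho^2\le p/8$. So, with conditional probability at least $p/8$, either $\tau\le n+T$ or

$$\sum_{n\le t<n+T}\eta|\nabla F(\theta_t)|^2\ge\frac{\varrho^2}{4\eta T}.$$

The first alternative holds for at most $T$ values of $n$. Each $t$ lies in at most $T$ windows. By (4),

$$\frac p8\,\mathbb E\,\#\{n<\tau\wedge N:\theta_n\text{ is a saddle}\}\le T+\frac{8\bar F\eta T^2}{\varrho^2}.$$

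Also by (4), the expected number of times $n<\tau\wedge N$ with $|\nabla F|>\alpha$ is at most $2\bar F/(\eta\alpha^2)$. Both counts are at most a polynomial times $\log^2(1/\eta)/\eta$. For $\Gamma$ large their sum is at most $\delta^2N/2$. Markov's inequality and (4) complete the proof. ∎

## Appendix B. Proof of Theorem 4.1

Constants $C$ in this appendix depend only on $g,\sigma,\epsilon_L,K$.

**A readout at initialization.** For $0\le i\le K$, the function $b\mapsto\mathbb E\sigma^{(i)}(Z+b)$ is not identically zero, because Gaussian convolution is injective. So there is a bounded $\omega_i$ for which

$$\Psi_i(t)=\mathbb E\big[\omega_i(b)\,\sigma^{(i)}(\sqrt tZ+b)\big]$$

satisfies $\Psi_i(1)=1$, where $b,Z$ are independent standard normals. For a unit vector $v$, integration by parts in $w\sim N(0,I_d/d)$ gives

$$\mathbb E_{w,b}\big[d^{i/2}\mathrm{He}_i(\sqrt d\,v\cdot w)\,\omega_i(b)\,\sigma(w\cdot x+b)\big]=(v\cdot x)^i\,\Psi_i(|x|^2/d).$$

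The function $\Psi_i$ is continuous and $O(1+\sqrt t)$. Hence the right side differs from $(v\cdot x)^i$ by $o(1)$ in $L^2$ as $d\to\infty$.

The polynomial $g_K$ is a finite combination of such powers. For large $d$ we obtain a weight $\chi(w,b)$ with $L^4$ norm at most $Cd^{K/2}$ and

$$\big\|\mathbb E_{w,b}[\chi\,\sigma(w\cdot x+b)]-y\big\|_2\le\sqrt{\epsilon_L}/8 .$$

Put $a_j^*=\chi(w_{j,0},b_{j,0})/m$. Both $\mathbb E|a^*|^2$ and the mean squared sampling error of $\sum_ja_j^*\sigma_j$ are at most $Cd^K/m$.

Take $m=\lceil C_1d^K/\delta^3\rceil$ with $C_1$ large, and $\lambda=\epsilon_L/(100m)$. By the inequalities of Markov and Chebyshev, with probability at least $1-\delta/5$,

$$\Big\|\sum_ja_j^*\sigma_j-y\Big\|_2\le\frac{\sqrt{\epsilon_L}}4,\qquad |a^*|^2+|a_0|^2\le\frac{Cd^K}{m\delta},\qquad F(\theta_0)\le\bar F:=\frac C\delta,$$

$$|\theta_0|^2\le3m,\qquad |W_0|^2\ge0.9m,\qquad |W_0U|^2\le1.1mr/d .$$

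These bounds hold for any $\lambda_b\le\lambda$. We condition on them.

**Parameters.** Put

$$S=15\|\sigma'\|_\infty\sqrt m,\qquad \epsilon_1=\min\Big\{\frac{\epsilon_L}2,\frac{\epsilon\sqrt\Delta}{2S\sqrt m}\Big\}.$$

Take $\lambda_b$ and $\Gamma$ from Appendix A.2, with $\delta/5$ in place of $\delta$. Let $\eta=(C\Gamma)^{-4}$ and $N=\lceil\eta^{-3/2}\rceil$. Lemma A.2 then applies to every horizon between $N/2$ and $N$, and all parameters have the stated size.

**The early fit.** Let $T_0=\lceil1/\eta\rceil\le N/2$, and let $\tau$ be as in (4) for the run from $\theta_0$. By (4), Cauchy–Schwarz and Doob's inequality,

$$\mathbb E\max_{n\le T_0\wedge\tau}|\theta_n-\theta_0|^2\le9\bar F .$$

So, outside probability $2\delta/5$, we have $\tau>T_0$ and the run stays within distance $\varrho_0=\sqrt{45\bar F/\delta}$ of $\theta_0$ up to time $T_0$.

For $C_1$ large, $\varrho_0\le0.1\sqrt{m/d}$ and $\|\sigma'\|_\infty|a^*|\varrho_0\le\sqrt{\epsilon_L}/4$. The first bound gives $A_{\rm sub}\le2r/d$ throughout this ball. The second shows that the heads $a^*$ have loss at most $\epsilon_L/4$ with any hidden parameters in the ball. The penalty there is at most $\epsilon_L/8$, so $F(a^*,W_n,b_n)\le3\epsilon_L/8$.

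Let $N_1$ be the first time that $F\le\epsilon_L/2$. The objective is convex in $a$. Before $N_1\wedge\tau$ and inside the ball, therefore,

$$\mathbb E\big[|a_{n+1}-a^*|^2\mid\theta_n\big]\le|a_n-a^*|^2-\eta\epsilon_L/4+2\eta^2\Lambda^2\le|a_n-a^*|^2-\eta\epsilon_L/8 .$$

The probability that this regime lasts $T_0$ steps is at most $8|a_0-a^*|^2/\epsilon_L\le\delta/5$. Otherwise $N_1\le T_0$ and $\theta_{N_1}$ lies in the ball. This proves item 2.

**The plateau.** Restart at $N_1$ and apply Lemma A.2 with horizon $N-N_1$. Outside a further probability $\delta/5$, we have $F\le\epsilon_L$ up to time $N$, which proves item 1. We also have $|W_nP_\perp|\le\sqrt m\,\epsilon_1$ at all but a fraction $\delta$ of these times. Fix one such time.

For a unit $e\in\operatorname{span}U$, let $E_e$ denote conditional expectation given $x-(e\cdot x)e$. The Poincaré inequality along $e$ and the triangle inequality give

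$$\|\partial_ef\|_2\ge\|f-E_ef\|_2\ge\|y-E_ey\|_2-\|y-f\|_2\ge\sqrt\Delta/2 .$$

Since $|a|^2\le2\epsilon_L/\lambda=200m$, we also have $|\partial_ef|\le S|We|$ pointwise, for every $e\in\mathbb R^d$. Consequently

$$s_r(WU)\ge\frac{\sqrt\Delta}{2S}\ge\frac{|WP_\perp|}\epsilon,\qquad 
U^T\mathsf GU\succeq\frac\Delta4I,\qquad \operatorname{tr}(P_\perp\mathsf G)\le\frac{\epsilon^2\Delta}4 .$$

We finish with the spectral comparison of Kumar (2026). Min–max gives $\lambda_r(\mathsf G)\ge\Delta/4$ and $\lambda_{r+1}(\mathsf G)\le\epsilon^2\Delta/4$. Thus $P\preceq4\mathsf G/\Delta$, and

$$1-A_{\min}\le\operatorname{tr}(I_r-U^TPU)=\operatorname{tr}(P_\perp P)\le\epsilon^2 .$$

This proves item 3. The failure probabilities sum to at most $\delta$. ∎

## Appendix C. Proof of Theorem 5.1

Write $Y=Y_k$. If $Y(\zeta)\ne0$, then $\nabla Y(\zeta)\neq0$ by Euler's identity. For such $\zeta$ define

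$$\phi_\zeta(z)=\operatorname{sign}\big(c_k\nabla Y(\zeta)\cdot z+c_{k+1}Y(\zeta)\big).$$

The map $\zeta\mapsto\phi_\zeta$ is continuous into $L^2$.

**The limiting features are complete.** Suppose $R(z)\in L^2$ is orthogonal to every $\phi_\zeta$. Replacing $\zeta$ by $t\zeta$ keeps the normal line $\mathbb Rv$, where $v=\nabla Y(\zeta)$, and multiplies the offset by $t$. Hence $R$ is orthogonal to all thresholds of $v\cdot z$, and $\mathbb E[R\mid v\cdot z]=0$.

The entire function $\xi\mapsto\mathbb E[Re^{i\xi\cdot z}]$ therefore vanishes on all these lines. By nondegeneracy their union contains an open subset of $\mathbb R^r$. So $R=0$.

**Choice of $m$, $B$ and $N$.** Let $\zeta_1,\zeta_2,\dots$ be independent $N(0,I_r)$ vectors. They are almost surely dense, so their features have dense span.

Completeness also shows that the open set $\{\zeta:Y(\zeta)\ne0,\ \mathbb E[y\phi_\zeta]\ne0\}$ is nonempty. The values of $\nabla Y$ on it span $\mathbb R^r$, since a linear relation there would hold identically.

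We can thus fix $m$ and $B$ so that, with probability at least $1-\delta/2$:

- (a) some readout of $\phi_{\zeta_1},\dots,\phi_{\zeta_m}$ with $\ell^1$ norm at most $B$ has loss at most $\epsilon/4$;
- (b) the vectors $\nabla Y(\zeta_j)$ with $j\le m$ and $\mathbb E[y\phi_{\zeta_j}]\ne0$ span $\mathbb R^r$.

The $m$ hyperplanes are almost surely distinct, because their distance from the origin is homogeneous of degree one in $\zeta$ and so has no atoms.

Let $\bar a_n$ be population gradient descent on these features with step $\eta$, started from $\bar a_1=0$. Write $\bar f_n$ for its predictor and $\bar L_n$ for its loss. This convex loss is $2m$-smooth and $2m\eta\le1$. Hence $\bar L_n$ is nonincreasing and $\|\bar f_n\|_2\le2m\eta n$. With (a), the standard gradient-descent bound gives, for $n\ge2$,

$$1-4m\eta n\le\bar L_n\le\min\Big\{1,\ \frac\epsilon4+\frac{B^2}{2\eta(n-1)}\Big\}. \tag{5}$$

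Fix $N>\epsilon/(8m\eta)$ so large that the upper bound is at most $\epsilon/2$.

At $n=2$, the normals with nonzero heads span $\mathbb R^r$ by (b). They also span at $n=N$, since otherwise $\bar f_N$ would ignore a direction and $\bar L_N\ge\Delta$.

It remains to compare the actual run with this one. Take any sequence with $d\to\infty$, $n_b/d^k\to\infty$ and $s\le n_b^{-5}$. We show that the discrepancies tend to zero in probability. As the sequence is arbitrary, this yields the constant $C$.

**The first update.** Use effective parameters $\tilde w=w/s$ and $\tilde b=d^{1/4}b/s$, and write $\hat{\mathbb E}$ for a batch mean. The hidden updates are

$$\tilde w^+=\tilde w+\frac{2\eta a}{s^2}\,\hat{\mathbb E}[(y-f)\sigma'x],\qquad 
\tilde b^+=\tilde b+\frac{2\eta a}{s^2}\sqrt d\;\hat{\mathbb E}[(y-f)\sigma']. \tag{6}$$

Initially $U^T\tilde w_j=\zeta_j/\sqrt d$ and $a_j=s\alpha_j/\sqrt d$, with $\zeta_j,\alpha_j$ standard Gaussian. Also $|\tilde w_j|\to1$ and $\tilde b_j\to0$.

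Let $c_i(\rho,b)=\mathbb E\sigma^{(i)}(\rho Z+b)$. Hermite expansion gives

$$\mathcal C(w,b):=\mathbb E[y\,\sigma(w\cdot x+b)]=\sum_iY_i(U^Tw)\,c_i(|w|,b). \tag{7}$$

The factors obey

$$|Y_i(u)|\le\frac{|u|^i}{\sqrt{i!}},\qquad |\nabla Y_i(u)|\le\frac{i|u|^{i-1}}{\sqrt{i!}},\qquad |c_i(\rho,b)|\le\frac{\sqrt{i!}}{\rho^{i}},$$

and $\partial_bc_i=c_{i+1}$, $\partial_\rho c_i=\rho c_{i+2}$. So (7) can be differentiated termwise when $|U^Tw|\le|w|/2$. At initialization,

$$d^{(k-1)/2}\big(\nabla_w\mathcal C,\ \sqrt d\,\partial_b\mathcal C\big)=\big(c_kU\nabla Y(\zeta_j),\ c_{k+1}Y(\zeta_j)\big)+o_P(1).$$

Both gradients in (6), including the factor $\sqrt d$, have sampling error $O_P(\sqrt{d/n_b})$. The initial output is $O_P(s/\sqrt d)$ uniformly in $x$ and contributes $O_P(s)$. These errors are $o_P(d^{-(k-1)/2})$.

Put $\Omega=2\eta/(sd^{k/2})$, so that $\Omega\ge2\eta s^{-9/10}$ once $n_b\ge d^k$. Then

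$$\Omega^{-1}(\tilde w_{j,1},\tilde b_{j,1})=\alpha_j\big(c_kU\nabla Y(\zeta_j),\ c_{k+1}Y(\zeta_j)\big)+o_P(1). \tag{8}$$

In particular, feature $j$ is within $o_P(1)$ of $\operatorname{sign}(\alpha_j)\phi_{\zeta_j}$ in $L^2$. We absorb this sign into $\bar a$.

By (7), the initial features have correlation $o_P(1)$ with $y$. This gives $a_{j,1}=o_P(1)$, $L_0=1+o_P(1)$ and $\mathcal R_B(0)\ge1-o_P(1)$.

**Saturation stops the hidden layer.** Later samples are independent of the first update. By (8) and the bound on the Gaussian density, the conditional probability that one of them has $|\tilde w_{j,1}\cdot x+\tilde b_{j,1}|\le\sqrt\Omega$ for some $j$ is

$$O_P\big(mNn_b/\sqrt\Omega\big)=o_P(1).$$

With probability tending to one, all these samples also satisfy $|x|,|y|\le1/s$. Since $N$ is fixed, the heads are then $O(1/s)$.

Now use $|\sigma'(t)|\le Ce^{-2|t|}$ in (6). By induction over the remaining steps, each hidden update has size at most $s^{-C}e^{-\sqrt\Omega}$, and every sample preactivation changes by $o(1)$. Thus (8) holds for all $1\le n\le N$. This proves the weight claim in item 2 and, with (a), item 3.

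The batch gradient of the heads has conditional variance $O((1+|a_n|^2)/n_b)$. A second induction gives $a_n=\bar a_n+o_P(1)$ and $L_n=\bar L_n+o_P(1)$. Items 1 and 4 follow from (5) and $\bar L_1=1$.

**The AGOP.** Put $\psi_j=\sqrt\Omega\,\sigma'(\tilde w_j\cdot x+\tilde b_j)$, so that

$$\frac{\mathsf G_n}\Omega=\sum_{i,j}a_ia_j\,\mathbb E[\psi_i\psi_j]\,\frac{\tilde w_i\tilde w_j^T}{\Omega^2}.$$

By (8) and a one-dimensional change of variables, $\mathbb E\psi_j^2$ has a positive finite limit.

For $i\ne j$, let $S_j$ be the slab of fixed half-width $\vartheta$ around hyperplane $j$. Then $\|\psi_j1_{S_j^c}\|_2\to0$. The weight $\psi_i^2$ concentrates on hyperplane $i$. The limiting hyperplanes are distinct, so the conditional Gaussian probability of $S_j$ there is small when $\vartheta$ is small. Hence $\limsup\|\psi_i1_{S_j}\|_2\to0$ as $\vartheta\to0$, and Cauchy–Schwarz gives $\mathbb E[\psi_i\psi_j]\to0$.

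Therefore, in operator norm,

$$\frac{\mathsf G_n}\Omega=U\Big(\sum_j\omega_j\,\bar a_{j,n}^2\,\nabla Y(\zeta_j)\nabla Y(\zeta_j)^T\Big)U^T+o_P(1),$$

where the $\omega_j>0$ depend only on $(\zeta_j,\alpha_j)$. The inner matrix is positive definite at $n=2$ and $n=N$. Eigenspace perturbation gives the spectral gap and $A_{\min,n}\to1$ at both times. ∎

**Subtracting an affine fit.** Suppose the labels have an affine part, and estimate it by the mean of the label times $(1,x)$ on one extra batch. After subtraction, the target is the nonlinear part plus $\beta_0+\beta\cdot x$, with $\beta_0=O_P(n_b^{-1/2})$ and $|\beta|=O_P(\sqrt{d/n_b})$. By independence, $\beta\cdot\tilde w_{j,0}=O_P(n_b^{-1/2})$.

Both initial gradients in (6) then change by $O_P(\sqrt{d/n_b})$, and the target changes by $o_P(1)$ in $L^2$. The proof is otherwise the same.

## Appendix D. Proof of Proposition 5.2

Put $u=U^Tw$, $\rho=|P_\perp w|$ and $J=2K+\iota$. By (7), for constants $\beta_1,\beta_2$,

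$$\mathcal C=\beta_1\,c_2(|w|,b)\,(u_1^2-u_2^2)+\beta_2\,c_J(|w|,b)\,(u_1u_2)^Ku_3^\iota .$$

Differentiating the factors $c_i(|w|,b)$ produces a multiple of $w$, which does not affect $u/\rho$. The gradient of $u_1^2-u_2^2$ preserves $u_1u_2$. Hence $\xi=u_1u_2/\rho^2$ obeys

$$\dot\xi=\beta_2K\,a\,c_J\,u_3^\iota\,(u_1^2+u_2^2)(u_1u_2)^{K-2}\,\xi .$$

We have $|u_1u_2|\le|\xi||w|^2$ and $|c_J|\le C\min\{1,|w|^{-J}\}$. So $|\dot\xi|\le C|a||\xi|^{K-1}$.

With probability tending to one, every neuron starts with all $|u_i|/\rho\le d^{-3/8}/2$. The bound on $\int|a|\,dt$ then keeps $|\xi|\le d^{-3/4}$.

Each feature therefore has correlation at most $C|\xi|^K\le Cd^{-3K/4}$ with the unit vector $h_K(z_1)h_K(z_2)z_3^\iota$. A readout of $\ell^1$ norm at most $d^{K/2}$ has correlation $o(1)$ with it, while $y$ has correlation $1/\sqrt2$. This gives $\mathcal R_B\ge\frac12-o(1)$.

For $\iota=1$, the same computation gives $\big|\frac d{dt}(u_3/\rho)\big|\le C|a||\xi|^K$. Thus $|u_3|/|w|\le|u_3|/\rho=o(1)$. ∎
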